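\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{kor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\br}{\mathbf{r}}

\title{On identification of autoregressive models\\ from finitely many autocovariances of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every stationary process satisfies an autoregressive equation with any prescribed coefficients, if the noise may be correlated. The coefficients have a meaning only after something is assumed about the noise, and we determine exactly which of its autocovariances have to be known. In dimension $d\ge2$, a set of lags identifies the stable AR$(p)$ parameter of every non-degenerate stationary process if and only if it contains $0,1,\dots,2dp-1$. The proof rests on a general theorem: no non-trivial normalized minimum phase filter with $m$ states preserves the first $2m$ autocovariances of such a process. It follows that an ARMA$(p,q)$ filter is identified as soon as its noise is uncorrelated at the lags $1,\dots,2d(p+q)$. We also obtain an estimator that is consistent and asymptotically normal whenever the autocovariance estimators are.
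\end{abstract}

\section{Introduction}

Stationary time series are usually described by autoregressive moving average (ARMA) models, see \cite{BD,HD}. The parameters are identified by requiring that the noise is white. This requirement consists of infinitely many restrictions, one for each lag, and all of them are kept even in weak ARMA models \cite{FRZ}. Only finitely many are checked in practice, typically by a portmanteau test \cite{BP,Hos}. In this paper we show that a finite number of restrictions, depending only on the dimension and the orders, identifies the model for every non-degenerate stationary process. For autoregressions we find the exact set of lags that is needed.

The question comes from Voutilainen, Viitasaari and Ilmonen \cite{VVI17}. Building on \cite{Vii}, they wrote an arbitrary stationary process as $X_t=\phi X_{t-1}+Z_t$ with a correlated noise $Z$, and sought to recover $\phi$ from as few autocovariances of $Z$ as possible. Each known autocovariance gives a quadratic equation. For one scalar parameter, two suitably chosen equations suffice, apart from the degenerate processes analyzed in \cite{VVI19}. Matrix parameters were studied in \cite{Vou} and, in continuous time, in \cite{VVITT}. There the parameter is symmetric and positive definite, and it solves a Riccati equation. Uniqueness is obtained under definiteness conditions on the coefficients of this equation, which involve a time horizon that depends on the process. To our knowledge, no fixed finite set of lags was known to identify a matrix parameter for all non-degenerate processes.

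A related problem in systems theory is to find an inverse moving average filter of degree $q$ that turns a given input into an output with $q+1$ given autocovariances. For scalar moving average inputs of order $q$, uniqueness was proved in \cite{BLGM}. For the matrix problem of \cite{FPZ}, existence was proved in \cite{ZB}, where uniqueness was left open. Our results give uniqueness when $2dq+1$ autocovariances are matched. They do not address the case of $q+1$.

Our main result is that, for an AR$(p)$ model in dimension $d\ge2$, the lags $0,\dots,2dp-1$ suffice, and that none of them can be replaced even by all the other lags together. Counting parameters does not predict this: for $p=1$ there are $d^2$ unknowns, and every positive lag supplies $d^2$ equations. The number $2dp$ is twice the state dimension, as in the classical fact that $2m$ impulse response coefficients determine a system with $m$ states \cite{HK}. Here, however, the input is arbitrary and no cross-covariances between input and output are given.

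The idea of the proof is the following. Two competing noises are related by a rational filter $M$. On a finite window, $M$ and the time shift act as commuting isometries, and so they generate a doubly Toeplitz covariance matrix. Such a matrix is invariant under reversal of both indices, a symmetry familiar from two-variable autoregressive filters \cite{GW}. Reversing the Cayley--Hamilton identity of $M$ therefore gives a second identity, and stability makes the two incompatible unless $M=I$.

Section~\ref{sec:id} contains the identification theorems and their consequences, including one for the Langevin equation. Section~\ref{sec:est} treats estimation and testing. The theorem on filters is proved in Appendix~\ref{app:proof}, and the processes that require every lag are constructed in Appendix~\ref{app:worst}.

\section{On identification in modeling stationary processes}\label{sec:id}

All processes are $\R^d$-valued, centered and square integrable. Weak stationarity is enough for the positive results. The counterexamples are Gaussian, and hence strictly stationary. We write $\gamma(n)=\E X_nX_0^\top$, $r(n)=\E Z_nZ_0^\top$ and $BX_t=X_{t-1}$. Polynomials and rational functions have real coefficients.

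\begin{defi}
A stationary process $X=(X_t)_{t\in\mathbb Z}$ is non-degenerate if the covariance matrix of $(X_0,\dots,X_n)$ is invertible for every $n$.
\end{defi}

This holds, for example, if $X$ has a spectral density that is positive definite on a set of positive measure. It places no restriction on the memory of $X$.

Let $\cP_n$ be the space of rows of $d$ polynomials of degree at most $n$. For rational rows $u,v$ without poles in $|z|\le1$, set
\[
\ip{u}{v}_X=\E\bigl[(u(B)X_0)(v(B)X_0)\bigr].
\]
By stationarity, multiplication by $z$ preserves this form. For non-degenerate $X$ it is an inner product. Indeed, if $\|u\|_X=0$, then $\|\delta u\|_X=0$ for every scalar polynomial $\delta$, and we may take for $\delta$ a common denominator of $u$.

\begin{defi}
A $d\times d$ matrix polynomial $A$ is stable if $\det A(z)\ne0$ for $|z|\le1$. An ARMA$(p,q)$ filter is a function $W=\Theta^{-1}A$, where $A$ and $\Theta$ are stable, have degrees at most $p$ and $q$, and satisfy $A(0)=\Theta(0)=I$. For $q=0$ we call it an AR$(p)$ filter. The noise of $X$ under $W$ is $Z=W(B)X$.
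\end{defi}

Thus every stationary $X$ satisfies $A(B)X_t=\Theta(B)Z_t$ for every filter. Since $\|u\|_Z=\|uW\|_X$, the noise of a non-degenerate process is non-degenerate. If $Z=A(B)X$ with $A(z)=\sum_{i=0}^pA_iz^i$, then
\begin{equation}\label{eq:YW}
r(n)=\sum_{i,j=0}^pA_i\,\gamma(n-i+j)\,A_j^\top .
\end{equation}
For $d=p=1$ these are the quadratic equations of \cite{VVI17}.

\begin{defi}
Fix $d$ and $p$. A set $S\subset\{0,1,2,\dots\}$ is identifying if, for every non-degenerate stationary $X$, any two AR$(p)$ filters whose noises have equal autocovariances at all lags in $S$ coincide.
\end{defi}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $p\ge1$. A set $S$ is identifying if and only if
\[
\{0,1,\dots,2dp-1\}\subset S.
\]
More precisely, for each $0\le n\le 2dp-1$ there are a Gaussian process with a rational, positive definite spectral density and two different AR$(p)$ filters whose noises have equal autocovariances at every lag except $\pm n$.
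\end{theorem}

The following example shows the second assertion for $d=2$, $p=1$ and $n=3$.

\begin{ex}
Let $\epsilon$ and $\eta$ be independent standard Gaussian white noises, let $0<c<1$, and set
\[
X_t=\begin{bmatrix}\epsilon_t-\epsilon_{t-4}+\eta_t\\ \epsilon_{t-1}\end{bmatrix},
\qquad
\Phi_\pm=\begin{bmatrix}0&\mp c\\1&0\end{bmatrix}.
\]
Then
\[
X_t-\Phi_\pm X_{t-1}=\begin{bmatrix}\epsilon_t\pm c\,\epsilon_{t-2}-\epsilon_{t-4}+\eta_t\\ \epsilon_{t-5}-\eta_{t-1}\end{bmatrix}.
\]
Among the entries of $r(n)$, $n\ge0$, the only one that depends on the sign is $r(3)_{21}=\pm c$.
\end{ex}

Sufficiency is a special case of a theorem on rational filters.

\begin{defi}
A $d\times d$ rational function $M$ has at most $m$ states if
\begin{equation}\label{eq:states}
M(z)=M(0)+zC(I-zF)^{-1}E
\end{equation}
for some matrices $C,F,E$ with $F$ of size $m\times m$.
\end{defi}

\begin{theorem}\label{thm:filter}
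Let $Z$ be non-degenerate and stationary, and let $M$ have at most $m\ge1$ states. Assume that $M$ has no poles in $|z|\le1$ and that $\det M$ has no zeros in $|z|<1$. Assume also one of the following.
\begin{itemize}
\item[(1)] $M(0)=I$ and $N=2m-1$.
\item[(2)] For some $|z_0|\le1$ all eigenvalues of $M(z_0)$ are positive, and $N=2m$.
\end{itemize}
If $Z$ and $M(B)Z$ have equal autocovariances at the lags $0,\dots,N$, then $M=I$.
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. To apply the theorem we count states.

\begin{lemma}\label{lem:states}
Let $A,\tilde A$ have degree at most $p$ with $A(0)$ invertible. Let $\Theta,\tilde\Theta$ have degree at most $q$ with $\tilde\Theta(0)=I$. Then $\tilde\Theta^{-1}\tilde AA^{-1}\Theta$ has at most $d(p+q)$ states.
\end{lemma}

\begin{proof}
The recursion $A(B)x_t=a_t$ with input $a_t$ and output $\tilde A(B)x_t$ has the state $(x_{t-1},\dots,x_{t-p})$. Hence $\tilde AA^{-1}$ has the form \eqref{eq:states} with $m=dp$. The Taylor coefficients $Y_n$ of $\tilde AA^{-1}\Theta$ then satisfy $Y_n=CF^{n-q-1}E'$ for $n>q$, where $E'=\sum_{i=0}^qF^{q-i}E\Theta_i$. Consider the system with input $a$ and output $b$ given by
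\[
b_t=Y_0a_t+s^1_t,\qquad \xi_{t+1}=F\xi_t+E'a_t,\qquad
s^i_{t+1}=s^{i+1}_t+Y_ia_t-\tilde\Theta_ib_t\quad(1\le i\le q),
\]
where $s^{q+1}_t=C\xi_t$. Eliminating $s$ and $\xi$ gives $\tilde\Theta(B)b_t=\sum_nY_na_{t-n}$. The state $(\xi,s^1,\dots,s^q)$ has dimension $d(p+q)$.
\end{proof}

\begin{kor}\label{cor:arma}
Let $X$ be non-degenerate and stationary, and let $m=d(p+q)\ge1$. Let $r$ and $\tilde r$ be the autocovariances of its noises under ARMA$(p,q)$ filters $W$ and $\tilde W$. Then $W=\tilde W$ in each of the following cases.
\begin{itemize}
\item[(1)] $\tilde r(n)=r(n)$ for $0\le n\le 2m-1$.
\item[(2)] $\tilde r(n)=Lr(n)L^\top$ for $0\le n\le 2m$ and some $L$ with positive eigenvalues.
\item[(3)] $\tilde r(n)=r(n)=0$ for $1\le n\le 2m$.
\end{itemize}
\end{kor}

\begin{proof}
Apply Theorem~\ref{thm:filter} and Lemma~\ref{lem:states} to $Z=W(B)X$. In case (1) take $M=\tilde WW^{-1}$. In case (2) take $M=L^{-1}\tilde WW^{-1}$ and $z_0=0$; evaluating $M=I$ at the origin gives $L=I$. Case (3) reduces to (2), since $r(0)$ and $\tilde r(0)$ are positive definite, and so $\tilde r(0)=Lr(0)L^\top$ for an upper triangular $L$ with a positive diagonal.
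\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency is Corollary~\ref{cor:arma}(1) with $q=0$. The second assertion, which implies necessity, is proved in Appendix~\ref{app:worst}.
\end{proof}

By case (2), autocorrelations of the noise can replace its autocovariances at the price of one more lag. Case (3) says that, whatever the non-degenerate process is, at most one ARMA$(p,q)$ filter satisfies the null hypothesis of the portmanteau test with $2d(p+q)$ lags.

\begin{rem}\label{rem:sharp}
Let $q=0$ and $d\ge2$. Appendix~\ref{app:worst} shows that the lag $2m$ cannot be dropped in case (2), and that case (3) needs at least $(d-1)p/2$ lags. Thus the number of lags is exact in cases (1) and (2), and of the right order in case (3). We do not know the exact number in case (3), nor for $q>0$.
\end{rem}

\begin{rem}
For $d=1$ the lags $0,\dots,p$ identify an AR$(p)$ filter, for an elementary reason. If two noises agree at these lags, then $P=|A|^2-|\tilde A|^2$ is orthogonal to $z^n$, $|n|\le p$, with respect to the spectral measure of $X$. Hence $P$ is orthogonal to itself. Non-degeneracy gives $P=0$, and stability gives $A=\tilde A$.
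\end{rem}

We close the section with the continuous time model of \cite{Vii,VVITT}. Let $U=(U_t)_{t\in\R}$ be stationary and continuous in mean square. We call $U$ non-degenerate if $\int\psi(t)U_t\,dt$ has positive variance for every non-zero, smooth, compactly supported row $\psi$. The noise in the Langevin equation $dU_t=-HU_t\,dt+dG_t$ is $G_t=U_t-U_0+H\int_0^tU_s\,ds$.

\begin{kor}
Let $U$ be non-degenerate, and let the eigenvalues of $H$ and $\tilde H$ have positive real parts. If the two noises have the same covariances $\E G_sG_t^\top$ for $s,t\in[0,\varepsilon]$ and some $\varepsilon>0$, then $H=\tilde H$.
\end{kor}

\begin{proof}
Write $\E U_tU_0^\top=\int e^{i\lambda t}\sigma(d\lambda)$, $w=i\lambda$ and $z=(1-w)/(1+w)$. Fix a smooth $\varphi\ne0$ supported in $(0,\varepsilon)$, let $\hat\varphi(\lambda)=\int\varphi(t)e^{i\lambda t}dt$, and set
\[
\nu(d\lambda)=(1+\lambda^2)^{2d}|\hat\varphi|^2\,(w+H)\,\sigma(d\lambda)\,(w+H)^* .
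\]
Let $Z$ be a stationary sequence with $r(n)=\int z^{-n}d\nu$. A polynomial in $w$ times $\hat\varphi$ is the transform of a smooth function $\psi$ supported in $(0,\varepsilon)$. For $|n|\le2d$ the function $z^{-n}(1+\lambda^2)^{2d}$ is such a polynomial. Hence $r(n)$ is the covariance of two integrals $\int\psi\,dG=-\int\psi'G\,dt$, and it does not change when $H$ is replaced by $\tilde H$.

This replacement turns $Z$ into $M(B)Z$, where $M=\tilde AA^{-1}$, $A(z)=(1-z)I+(1+z)H$, and $\tilde A$ is defined likewise. Both polynomials are stable, $M$ has at most $d$ states, and $M(-1)=I$. Moreover $Z$ is non-degenerate. Indeed, if $u\in\cP_k$ and $\|u\|_Z=0$, then the row $\psi$ with transform $\hat\varphi\,(1+w)^ku(z)(w+H)$ satisfies $\int\psi U\,dt=0$, which forces $u=0$. Theorem~\ref{thm:filter}(2) now gives $M=I$.
\end{proof}

\section{Estimation}\label{sec:est}

Let $X$ be non-degenerate and stationary, let $A$ be stable of degree at most $p$, and let $Z=A(B)X$. We treat two settings at once.
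\begin{itemize}
\item[(K)] Known scale: $A(0)=I$ and $N=2dp-1$.
\item[(U)] Unknown scale: $A(0)$ is an unknown upper triangular matrix with a positive diagonal, and $N=2dp$. The AR$(p)$ filter is $A(0)^{-1}A$.
\end{itemize}
Setting (U) with $r(0)=I$ and $r(1)=\dots=r(N)=0$ assumes only that the noise is uncorrelated at the first $2dp$ lags.

Let $\cA$ be the closure of the set of stable polynomials of degree at most $p$ with the chosen normalization. Put $\bg=(\gamma(0),\dots,\gamma(N+p))$ and $\br=(r(0),\dots,r(N))$, and write the equations \eqref{eq:YW} as $\br=R(A,\bg)$. The map $R$ is quadratic in its first argument and linear in the second. Let $J$ be the derivative of $R(\cdot,\bg)$ at $A$ along the free parameters. We fix arbitrary Euclidean norms on these finite-dimensional spaces.

\begin{lemma}\label{lem:sep}
The derivative $J$ is injective, and there is $c>0$ such that
\begin{equation}\label{eq:sep}
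\|R(\tilde A,\bg)-R(A,\bg)\|\ge c\,\|\tilde A-A\|\,(1+\|\tilde A\|)\qquad\text{for all }\tilde A\in\cA .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $JD=0$ and put $K=DA^{-1}$. Then $\ip{uK}{v}_Z+\ip{u}{vK}_Z=0$ for $u,v\in\cP_N$. By Lemma~\ref{lem:states}, $K$ has at most $dp$ states. The matrix $K(0)$ is zero in setting (K) and triangular in setting (U). Lemma~\ref{lem:inf} in Appendix~\ref{app:proof} gives $D=0$. Consequently \eqref{eq:sep} holds near $A$.

It also holds for large $\|\tilde A\|$, because non-degeneracy gives $\E|\tilde A(B)X_0|^2\ge c'\|\tilde A\|^2$. By compactness, it remains to show that $\tilde A\in\cA$ and $R(\tilde A,\bg)=\br$ imply $\tilde A=A$.

By Hurwitz's theorem, $\det\tilde A$ either vanishes identically or has no zeros in $|z|<1$. In the first case Cramer's rule gives a non-zero $u\in\cP_{(d-1)p}$ with $u\tilde A=0$. Then $\|u\|_Z=\|u\tilde A\|_X=0$, which is impossible. In the second case Theorem~\ref{thm:filter} applies to $M=\tilde AA^{-1}$.
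\end{proof}

\begin{defi}
Let $\hat\bg_T$ be an estimator of $\bg$ with $\hat\gamma_T(0)$ symmetric, and let $\br^*$ be the assumed value of $\br$. The estimator $\hat A_T$ is a measurable minimizer of $\|R(\cdot,\hat\bg_T)-\br^*\|$ over $\cA$. If there is no minimizer, we put $\hat A_T=I$.
\end{defi}

\begin{theorem}\label{thm:cons}
There are $\varepsilon_0,C>0$, depending on $A$ and $\bg$, such that a minimizer exists whenever $\|\hat\bg_T-\bg\|\le\varepsilon_0$, and then
\[
\|\hat A_T-A\|\le C\bigl(\|\hat\bg_T-\bg\|+\|\br^*-\br\|\bigr).
\]
In particular, if $\br^*=\br$ and $\hat\bg_T$ is (strongly) consistent, then so is $\hat A_T$.
\end{theorem}

\begin{proof}
Replacing $\bg$ by $\hat\bg_T$ changes the left side of \eqref{eq:sep} by at most $C'\|\hat\bg_T-\bg\|\|\tilde A-A\|(1+\|\tilde A\|)$. For small $\varepsilon_0$, therefore, \eqref{eq:sep} holds for $\hat\bg_T$ with the constant $c/2$. The criterion is then coercive and attains its minimum. Comparing the minimizer with $A$ gives
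\[
\tfrac c2\|\hat A_T-A\|\le\|R(\hat A_T,\hat\bg_T)-R(A,\hat\bg_T)\|\le2\|R(A,\hat\bg_T)-\br^*\|,
\]
and $R(A,\hat\bg_T)-\br^*=R(A,\hat\bg_T-\bg)+\br-\br^*$.
\end{proof}

With sample autocovariances and $\br^*=\br$, the estimator is thus strongly consistent for every non-degenerate, strictly stationary, ergodic process. An error in the guess $\br^*$ causes at most a proportional error in the estimate.

\begin{theorem}\label{thm:clt}
Let $\br^*=\br$. If $l(T)\to\infty$ and $l(T)(\hat\bg_T-\bg)\to\xi$ in law, then
\[
l(T)(\hat A_T-A)\overset{\text{law}}{\longrightarrow}-(J^\top J)^{-1}J^\top R(A,\xi).
\]
In particular, the limit is Gaussian if $\xi$ is.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cons}, $\hat A_T-A=O_P(1/l(T))$, and hence
\begin{equation}\label{eq:exp}
R(\hat A_T,\hat\bg_T)-\br=J(\hat A_T-A)+R(A,\hat\bg_T-\bg)+O_P(l(T)^{-2}).
\end{equation}
The point $A$ is interior to $\cA$ in the space of free parameters. So, with probability tending to one, the left side is annihilated by $\hat J_T^\top$, where $\hat J_T$ is the derivative at $(\hat A_T,\hat\bg_T)$. Since $\hat J_T\to J$ in probability and $J^\top J$ is invertible, Slutsky's theorem completes the proof.
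\end{proof}

\begin{rem}
In contrast to \cite{VVI17}, no root has to be selected, and no case with a vanishing autocovariance or discriminant needs separate treatment. On the other hand, $\hat A_T$ is defined by minimizing a quartic polynomial, and we do not have a closed form for it.
\end{rem}

\subsection{Checking the assumptions}

For autoregressions, non-degeneracy is needed only on a finite window. If the covariance matrix of $(X_0,\dots,X_{N+p})$ is invertible, then the Yule--Walker autoregression of order $N+p$ is stable and has the same $\bg$ as $X$, see \cite{Whi}. That process is non-degenerate, and Lemma~\ref{lem:sep} involves only $\bg$. Hence the results of this section hold as soon as this one matrix is invertible.

The assumption $\br^*=\br$ can be tested. In the setting of Theorem~\ref{thm:clt}, the expansion \eqref{eq:exp} gives
\[
l(T)^2\|R(\hat A_T,\hat\bg_T)-\br\|^2\overset{\text{law}}{\longrightarrow}\|\Pi R(A,\xi)\|^2,
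\]
where $\Pi$ is the projection onto the orthogonal complement of the range of $J$. If $R(A,\xi)$ is standard Gaussian for the chosen norm, the limit is chi-squared with $\operatorname{rank}\Pi$ degrees of freedom.

\appendix

\section{Proof of Theorem~\ref{thm:filter}}\label{app:proof}

Matrices act on rows from the right, and all inner products are those of $Z$. We first record two consequences of \eqref{eq:states}.

\begin{lemma}\label{lem:two}
Let $M$ have the form \eqref{eq:states} and let $\delta(z)=\det(I-zF)$.
\begin{itemize}
\item[(a)] The function $\delta(z)\det(\mu I-M(z))$ is a polynomial in $(z,\mu)$ of degree at most $m$ in $z$.
\item[(b)] Every subspace of $\cP_m$ of dimension greater than $\rho m$ contains a row $u\ne0$ such that $uM^k\in\cP_m$ for $0\le k\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Schur complement formula, the function in (a) equals
\[
\det\begin{bmatrix}I-zF&E\\ zC&\mu I-M(0)\end{bmatrix},
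\]
and $z$ occurs only in the first $m$ columns.

For $u=\sum_iu_iz^i\in\cP_m$ put $\ell(u)=\sum_iu_iCF^{m-i}\in\R^m$. For $n>m$, the coefficient of $z^n$ in $uM$ is $\ell(u)F^{n-m-1}E$. Hence $\ell(u)=0$ implies $uM\in\cP_m$. Imposing successively $\ell(u)=0$, $\ell(uM)=0,\dots,\ell(uM^{\rho-1})=0$ lowers the dimension by at most $\rho m$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Equality of the autocovariances means that
\begin{equation}\label{eq:iso}
\ip{aM}{bM}=\ip{a}{b}
\end{equation}
for all $a,b\in\cP_N$. By stationarity, \eqref{eq:iso} also holds for all $a,b\in z\cP_N$. Suppose that $K=M-I$ is not zero. Let $V$ be its row space over the field $\R(z)$, and let $\rho=\dim V\ge1$.

Since $KM=MK$, the space $V$ is invariant under $M$, and $M$ acts as the identity on $\R(z)^d/V$. By Lemma~\ref{lem:two}(a),
\[
\chi(z,\mu):=\delta(z)\det(\mu-M|_V)=\frac{\delta(z)\det(\mu I-M(z))}{(\mu-1)^{d-\rho}}
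=\sum_{j=0}^m\sum_{k=0}^\rho c_{jk}z^j\mu^k
\]
with real $c_{jk}$. The coefficient of $\mu^\rho$ is $\delta(z)$.

\emph{Step 1: a polynomial orbit.} Choose $\rho$ rows of $K$ that are independent over $\R(z)$. The elements of $\cP_m$ supported on the corresponding coordinates form a space of dimension $\rho(m+1)$. Take $u$ from this space as in Lemma~\ref{lem:two}(b), and put $v=uK$. Then $0\ne v\in V$ and
\[
vM^k=uM^{k+1}-uM^k\in\cP_m,\qquad 0\le k<\rho .
\]
In case (1) we have $K(0)=0$, so these rows belong to $z\cP_{m-1}$.

\emph{Step 2: reversal.} Put $w_{jk}=z^jvM^k$ for $0\le j\le m$ and $0\le k\le\rho$. The rows $w_{jk}$ with $k<\rho$ lie in $z\cP_{2m-1}$ in case (1) and in $\cP_{2m}$ in case (2). Thus \eqref{eq:iso} applies to any two of them. Together with stationarity, this shows that $\ip{w_{jk}}{w_{j'k'}}$ depends only on $(j-j',k-k')$, on the whole range $0\le k,k'\le\rho$. In particular,
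\[
\ip{w_{m-j,\rho-k}}{w_{m-j',\rho-k'}}=\ip{w_{j'k'}}{w_{jk}}.
\]
By the Cayley--Hamilton theorem on $V$ we have $\sum c_{jk}w_{jk}=v\chi(z,M)=0$. Therefore
\[
\Bigl\|\sum c_{jk}w_{m-j,\rho-k}\Bigr\|^2=\Bigl\|\sum c_{jk}w_{jk}\Bigr\|^2=0 .
\]
As $Z$ is non-degenerate, we obtain a second identity,
\[
v\chi^\#(z,M)=0,\qquad\text{where }\chi^\#(z,\mu)=z^m\mu^\rho\chi(1/z,1/\mu).
\]

\emph{Step 3: the minimal polynomial has constant coefficients.} Let $\pi\in\R(z)[\mu]$ be the monic polynomial of least degree with $v\pi(M)=0$. It divides both $\chi$ and $\chi^\#$ in $\R(z)[\mu]$. Let $z\in\mathbb C$ avoid a suitable finite set, and let $\mu$ be a root of $\pi(z,\cdot)$. Then $\chi(z,\mu)=0$, so $\mu$ is an eigenvalue of $M(z)$. Also $\chi^\#(z,\mu)=0$, whereas $\chi^\#(z,0)=z^m\delta(1/z)\neq0$. So $\mu\ne0$, and $1/\mu$ is an eigenvalue of $M(1/z)$. Hence
\[
|\mu|\le\min\bigl(\|M(z)\|,\ \|M(1/z)^{-1}\|\bigr).
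\]
The first bound is finite and continuous near every point with $|z|\le1$. The second is so near every point with $|z|>1$, including $\infty$. The coefficients of $\pi$ are rational functions of $z$ and symmetric polynomials in the roots. They have no poles on the Riemann sphere, and are therefore constant. Letting $z\to z_0$, with $z_0=0$ in case (1), we see that the roots of $\pi$ are eigenvalues of $M(z_0)$. Thus they are positive.

\emph{Step 4: conclusion.} Let $V_0$ be the real span of the rows $vM^k$, $0\le k<\deg\pi$. It is invariant under $M$, because $\pi$ has constant coefficients. Since $\deg\pi\le\rho$, it lies in $\cP_m\subset\cP_N$. By \eqref{eq:iso}, $M$ is an orthogonal map of the Euclidean space $V_0$. Its eigenvalues are roots of $\pi$ and hence positive, so it is the identity. Thus $vM=v$. Using $v=uM-u$ and \eqref{eq:iso} once more,
\[
\|v\|^2=\ip{uM}{vM}-\ip{u}{v}=0 .
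\]
This contradicts $v\ne0$.
\end{proof}

Section~\ref{sec:est} used the following infinitesimal version.

\begin{lemma}\label{lem:inf}
Let $Z$ be non-degenerate and stationary. Let $K$ have at most $m\ge1$ states and no poles in $|z|\le1$. Assume that $K(0)=0$ and $N=2m-1$, or that $K(0)$ has real eigenvalues and $N=2m$. If $\ip{aK}{b}+\ip{a}{bK}=0$ for all $a,b\in\cP_N$, then $K=0$.
\end{lemma}

\begin{proof}
Suppose that the row space $V$ of $K$ has dimension $\rho\ge1$. Now $K$ acts as zero on the quotient by $V$, and
\[
\chi(z,\mu)=\delta(z)\det(\mu-K|_V)=\mu^{\rho-d}\delta(z)\det(\mu I-K(z))=\sum_{j=0}^m\sum_{k=0}^\rho c_{jk}z^j\mu^k .
\]
Choose $u$ as in Step 1, with $K$ in place of $M$ in Lemma~\ref{lem:two}(b). Put $v=uK\ne0$ and $w_{jk}=z^jvK^k$. As in Step 2, the hypothesis applies to the rows with $k<\rho$, and gives $\ip{w_{j,k+1}}{w_{j'k'}}=-\ip{w_{jk}}{w_{j',k'+1}}$ for $k,k'<\rho$. Using stationarity and then this identity $|k-k'|$ times, we obtain
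\[
(-1)^{k+k'}\ip{w_{m-j,k}}{w_{m-j',k'}}=(-1)^{k+k'}\ip{w_{j'k}}{w_{jk'}}=\ip{w_{j'k'}}{w_{jk}} .
\]
Hence $\sum(-1)^kc_{jk}w_{m-j,k}$ has the same norm as $\sum c_{jk}w_{jk}=0$.

The minimal polynomial $\pi$ of $v$ under $K$ therefore divides both $\chi(z,\mu)$ and $\chi(1/z,-\mu)$. Its roots are bounded by $\min(\|K(z)\|,\|K(1/z)\|)$. As in Step 3, $\pi$ has constant coefficients, and its roots are eigenvalues of $K(0)$, hence real. On the real span of the rows $vK^k$, $k<\deg\pi$, the map $K$ is skew-symmetric with real eigenvalues, so it vanishes. Finally $\|v\|^2=\ip{uK}{v}=-\ip{u}{vK}=0$, a contradiction.
\end{proof}

\section{Discussion on the worst cases}\label{app:worst}

Throughout this appendix $d\ge2$, and $e_1,\dots,e_d$ are the unit columns. We write spectral densities as $f(z)=\sum_n\gamma(n)z^n$, $|z|=1$, so that $A(B)X$ has the density $AfA^*$. The two competing filters will differ only in their first row.

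\begin{lemma}\label{lem:build}
Let $A$ be an AR$(p)$ filter, let $y\in\cP_p$ and let $n\ge0$. Suppose that $h$ is a column of Laurent polynomials such that, on the unit circle,
\begin{itemize}
\item[(a)] $yA^{-1}h>0$,
\item[(b)] $h_1+\bar h_1,\ h_2,\dots,h_d$ are linear combinations of $z^n$ and $z^{-n}$.
\end{itemize}
Then $A_\pm=A\pm\varepsilon e_1y$ are stable and different for small $\varepsilon>0$. Moreover, there is a Gaussian $X$ with a rational, positive definite spectral density such that $A_+(B)X$ and $A_-(B)X$ have equal autocovariances at all lags except $\pm n$.
\end{lemma}

\begin{proof}
Stability is an open condition, and $y$ does not vanish on the circle by (a). Put $x=A^{-1}h$ and
\[
f=\frac{xx^*}{yx}+(yy^*)I-y^*y .
\]
The matrix $(yy^*)I-y^*y$ is positive semidefinite with kernel spanned by $y^*$. Also $fy^*=x$, so that $yfy^*=yx>0$. Hence $f$ is positive definite. Since $f(\bar z)=\overline{f(z)}$, it is the spectral density of a real Gaussian process. From $Afy^*=h$ we get
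\[
A_+fA_+^*-A_-fA_-^*=2\varepsilon\,(he_1^\top+e_1h^*).
\]
By (b), the right side contains only the powers $z^{\pm n}$.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:main}]
For each $n\le2dp-1$ we find $A,y,h$ as in Lemma~\ref{lem:build} with $y(0)=0$. Then $A_\pm(0)=I$, and $A_\pm$ are AR$(p)$ filters.

\emph{The case $n=0$.} Take $A=I-ze_1e_2^\top$, $y=ze_1^\top$ and $h=(z^{-1}-z)e_1+e_2$. Then $yA^{-1}=ze_1^\top+z^2e_2^\top$, so $yA^{-1}h=1$. Condition (b) is clear.

\emph{The case $1\le n\le(2d-1)p$.} Write $n=b+(i+j-2)p$ with $1\le b\le p$ and $1\le j\le i\le d$. Put $a=b+(i-1)p$ and
\[
A=I-z^p\sum_{k=1}^{d-1}e_{k+1}e_k^\top,\qquad y=z^be_i^\top,\qquad h=(z^{-a}-z^a)e_1+z^ne_j .
\]
Here $\det A=1$, and the $k$th entry of $yA^{-1}$ is $z^{a-(k-1)p}$ for $k\le i$. Since $n=a+(j-1)p$, we get $yA^{-1}h=1-z^{2a}+z^{2a}=1$. Condition (b) holds because $z^{-a}-z^a$ is purely imaginary on the circle.

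\emph{The case $n=2dp-b$ with $0\le b<p$.} The value $b=0$ is included for later use. Put $\zeta=z^p$. For $0<s<1$ let $g_j=(s^j+s^{-j})/(s^d+s^{-d})$ and
\[
\Delta=\sum_{i=0}^{d-1}g_{d-i}\zeta^i+\tfrac12g_0\zeta^d,\qquad
\tau=s(g_{d+1}-\zeta),\qquad
\omega=1+s^2-s\zeta-s\zeta^{-1}.
\]
We have $\Delta(0)=1$, and $\Delta\to1$ as $s\to0$. Fix $s$ so small that $\Delta$ has no zeros in $|z|\le1$. On the circle, $\omega>0$ and $2\operatorname{Re}(\zeta^{-d}\Delta)=\sum_{|j|\le d}g_j\zeta^j$. The recursion $(1+s^2)g_j=s(g_{j-1}+g_{j+1})$ gives
\[
\omega\sum_{|j|\le d}g_j\zeta^j=sg_{d+1}(\zeta^d+\zeta^{-d})-s(\zeta^{d+1}+\zeta^{-d-1})=2\operatorname{Re}(\zeta^d\tau).
\]
Thus $h=(\omega\zeta^{-d}\Delta-\zeta^d\tau)e_1+z^ne_2$ satisfies (b). Define a row $Q$ by
\[
Q_1=\zeta^d,\qquad Q_2=z^b\tau,\qquad Q_j=\zeta^{j-1}\quad(3\le j\le d).
\]
Then $Qh=\omega\Delta$. So (a) holds once we find an AR$(p)$ filter $A$ and $y\in\cP_p$ with $yA^{-1}=Q/\Delta$.

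We claim that the $(d+1)p$ polynomials $z^i\Delta$ and $z^iQ_j$, where $0\le i<p$ and $1\le j\le d$, form a basis of the polynomials of degree less than $(d+1)p$. The polynomials $z^iQ_j$ with $j\ne2$ are the monomials of degrees $2p,\dots,(d+1)p-1$. It remains to show that $z^i\Delta$ and $z^iQ_2$ are independent modulo $z^{2p}$. Divided by $\Delta$, they become $z^i$ and $z^{i+b}(c_0+c_1z^p)$ modulo $z^{2p}$, where
\[
c_0=sg_{d+1}\ne0,\qquad c_1=-s(1+g_{d+1}g_{d-1})\ne0 .
\]
After discarding the terms of degree less than $p$, the second family consists of $c_1z^{i+b+p}$ for $i+b<p$ and $c_0z^{i+b}$ for $i+b\ge p$. Each exponent $p,\dots,2p-1$ occurs exactly once, which proves the claim.

Consequently there are polynomials $\alpha_{ij},\beta_j$ of degree less than $p$ with
\[
\frac{Q_j-Q_j(0)\Delta}{z}=\Delta\beta_j-\sum_iQ_i\alpha_{ij},\qquad 1\le j\le d .
\]
For $A=I+z(\alpha_{ij})$ and $y=Q(0)+z(\beta_j)$ this reads $QA=\Delta y$. Multiplying by the adjugate of $A$ and taking the first entry gives
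\[
z^{dp}\det A=\Delta\cdot(y\operatorname{adj}A)_1 .
\]
The last factor has degree at most $dp$, and it is divisible by $z^{dp}$ because $\Delta(0)=1$. Hence $\det A$ is a constant multiple of $\Delta$, and $A(0)=I$ gives $\det A=\Delta$. So $A$ is stable. Finally, $y(0)=Q(0)=0$ when $b\ge1$.
\end{proof}

For $b=0$ the last construction has $n=2dp$, and $A_\pm(0)=I\pm\varepsilon c_0e_1e_2^\top$ is upper triangular with unit diagonal. The AR$(p)$ filters $A_\pm(0)^{-1}A_\pm$ are different, since their determinants are $\Delta\pm\varepsilon\zeta^d$. Their noises satisfy the relation in Corollary~\ref{cor:arma}(2), with $L=A_-(0)^{-1}A_+(0)$, at every lag except $\pm2dp$. This proves the first claim of Remark~\ref{rem:sharp}. The second is the following.

\begin{prop}
If $2N<(d-1)p$, there are a non-degenerate Gaussian process and two different AR$(p)$ filters whose noises are both uncorrelated at the lags $1,\dots,N$.
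\end{prop}

\begin{proof}
Put $a=(d-1)p$ and consider the row $\kappa_\eta=(z^a,\eta z^{a-p},\dots,\eta z^p)$ of length $d-1$. Let $\mathcal H$ be the space of $(d-1)\times(d-1)$ matrix Laurent polynomials that are Hermitian on the circle and contain only exponents $n$ with $a-N\le|n|\le a+N$. Let $[\,\cdot\,]_N$ retain the exponents $|n|\le N$.

The coefficients of $h\in\mathcal H$ at negative exponents are free. Hence the linear map $h\mapsto[\kappa_\eta h]_N$ is onto for $\eta=0$, and so also for small $\eta$. Since $[\kappa_0]_N=0$, for small $\eta\ne0$ there is $h\in\mathcal H$ of size $O(\eta)$ such that $I+h>0$ and $[\kappa_\eta(I+h)]_N=0$.

Let $V=(V^2,\dots,V^d)$ be Gaussian with spectral density $I+h$. As $a-N>N$, it is uncorrelated at the lags $1,\dots,N$. Set $X^2=V^2$ and $X^j_t=X^{j-1}_{t-p}+\eta V^j_t$ for $3\le j\le d$. Then $Y_t=X^d_{t-p}=\kappa_\eta(B)V_t$ is uncorrelated with $V_s$ for $|t-s|\le N$. Let $f_Y$ be its spectral density, and let $X^1$ be an independent Gaussian process with spectral density $c-f_Y$, where $c>\max f_Y$.

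The process $X$ has a positive definite spectral density. The two processes
\[
(X^1\pm Y,\ V^2,\ \eta V^3,\dots,\eta V^d)
\]
are its noises under two different AR$(p)$ filters with determinant one. Their first coordinates are white, and so both are uncorrelated at the lags $1,\dots,N$.
\end{proof}

\end{document}
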